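# Limits of Approximating Aggregate Play and Welfare on Trees with Nearly Perfect Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadha and Kulkarni [5] bounded the maximum equilibrium welfare of a public goods game with substitutability factor $\delta$ by simple network characteristics, with explicit formulae for trees. We ask how accurate any efficiently computable formula can be. For $(\sqrt5-1)/2\le\delta<1$, we find in polynomial time an equilibrium on any $n$-node tree whose aggregate play is within a factor $1+\delta/2$ of the minimum over all equilibria. It is also within an additive $\kappa n$ of that minimum, where $\kappa=\delta/(3+3\delta)$. For every fixed rational $\delta<1$ sufficiently close to 1, neither constant can be improved unless P = NP. For the same $\delta$ and every benefit function, it is NP-hard to locate the maximum equilibrium welfare per agent, measured in units of cost, in an interval of any fixed length below $\kappa/5$. The best achievable length tends to $\kappa$ as the benefit function flattens beyond the effort of an isolated agent. All trees are unweighted, all agents are identical, and equilibria are exact.

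## 1 Introduction

When effort spills over to neighbours, the same network can support many patterns of contribution and free riding. Bramoullé and Kranton [3] modelled this with perfect substitutes. Bramoullé, Kranton and D'Amours [4] allowed a neighbour's effort to be discounted by a factor $\delta$. Since equilibria are numerous, a planner would like to read the best attainable outcome directly from the network.

Chadha and Kulkarni [5] take this approach. They bound the maximum aggregate play and deduce bounds on the maximum welfare. On trees their bounds hold for $\delta\ge1/2$ and use only quantities such as degrees and numbers of branches. For a tree with $n$ nodes, however, the two welfare bounds differ by at least the cost of $n/2$ units of effort. We study how much of this gap can be removed.

Earlier work suggests that nearly all of it might be removable. At $\delta=1$, Pandit and Kulkarni [9] determine the minimum aggregate play on forests, and with it the maximum welfare in the limit of a flat benefit function. Binary public goods games admit a polynomial-time equilibrium algorithm on trees [12]. For two-action graphical games, Elkind, Goldberg and Goldberg [8] approximate the best exact equilibrium arbitrarily well on paths and on certain other trees. Hardness on trees is known for polymatrix games [7], but there the reduction chooses the payoffs. In the present game the shape of the tree is the only input.

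We show that a definite part of the gap is unavoidable. For fixed rational $\delta$ just below 1, and assuming P ≠ NP, the best polynomial-time approximation factor for minimum aggregate play on trees is exactly $1+\delta/2$. The best additive error is exactly $\delta n/(3+3\delta)$. These approach $3/2$ and $n/6$ as $\delta\uparrow1$, although the problem is solvable exactly at $\delta=1$. For welfare, an error linear in $n$ is unavoidable for every benefit function, and our constant is sharp in the flat limit. We know of no earlier hardness result for this game on trees.

The reduction adapts two ideas from elsewhere. Wojtczak [11] encoded satisfiability in sums of fractions with small prime denominators, and we need a version with unit fractions and a prescribed target. Small trees that realize numbers to exponential precision have been used in approximate counting [2]. Here we must also control all the unintended equilibria of such trees.

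### 1.1 Organisation of the paper

Section 2 gives the model and the known results on trees. Section 3 gives the new bounds and the algorithm. Section 4 states the hardness results, and Section 5 concludes. The longer proofs are in the appendix.

## 2 Model

The agents are the $n$ nodes of a tree $T$, and $N(v)$ is the set of neighbours of $v$. Agent $v$ chooses an effort $x_v\ge0$ and receives $b(\mathcal C_v(x))-cx_v$, where
$$\mathcal C_v(x)=x_v+\delta\sum_{u\in N(v)}x_u .$$
The benefit function $b$ is differentiable, increasing and strictly concave. We choose units so that an isolated agent plays $e^*=1$, that is, $b'(1)=c$. An agent *contributes* if $x_v>0$.

The aggregate play is $E(x)=\sum_vx_v$, and the welfare $W(x)$ is the sum of the utilities. Let $E_*$ be the minimum of $E$, and $W^*$ the maximum of $W$, over all Nash equilibria. We measure the flatness of $b$ by
$$s_b=\frac{b(2)-b(1)}{c}\in(0,1).$$

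Our results assume $(\sqrt5-1)/2\le\delta<1$ throughout. We put
$$a=\frac1{1+\delta},\qquad \tau=\frac{1-\delta}{\delta},\qquad \mu=\tau(2+\tau),\qquad \kappa=\frac{\delta}{3(1+\delta)}.$$
The assumption on $\delta$ says that $0<\tau\le a$. Note that $\delta a=1-a=1/(2+\tau)$ and $(1-\delta)a=2a-1$.

### 2.1 Equilibrium conditions

A profile is an equilibrium if and only if $\mathcal C_v(x)\ge1$ for every $v$, with equality when $v$ contributes [4, 5]. In particular all efforts are at most 1. Call $P_v=x_v/\tau$ the *level* of $v$ and $S_v=x_v/a$ its *supply*. After division by $\delta a$, the condition reads
$$\mu P_v+\sum_{u\in N(v)}S_u\ge2+\tau,\qquad\text{with equality if }x_v>0. \tag{1}$$
A neighbour $u$ *acts as a leaf of* $v$ if $x_u=1-\delta x_v$. This happens whenever all other neighbours of $u$ play 0.

**Lemma 2.1.** *The following hold in every equilibrium.*

*(a) Let $u$ act as a leaf of $v$, and let $Y$ be the total level of the other neighbours of $v$. Then $S_v=(1-Y)^+$, so $x_v\le a\le x_u$. If $v$ contributes, those other neighbours have total effort below $\tau$, and none of them acts as a leaf of $v$.*

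*(b) If adjacent nodes $p,q$ both contribute, and their other neighbours have total levels $Y_p,Y_q$, then $S_p=1-Y_p+\delta Y_q$.*

*Proof.* In (a) we have $x_v=(\delta^2x_v+(1-\delta)(1-Y))^+$, whose only solution is $a(1-Y)^+$. The last assertion uses $a\ge\tau$. For (b), solve $\mathcal C_p=\mathcal C_q=1$. ∎

### 2.2 Known results on trees

At $\delta=1$, the value $E_*$ is the size of a smallest maximal independent set [9, Theorem 2(b)]. On trees this is computable in linear time [1].

For $\delta\ge1/2$, the bound of [5, Section 4] says that aggregate play is at most $(n+\ell-1)/2$, where $\ell$ is the number of leaves. The *maximum* aggregate play can now be computed exactly. It is twice the maximum of the quadratic potential of [4] over $[0,1]^n$, and such programs are polynomially solvable on forests [6]. Minimum aggregate play and maximum welfare are therefore the quantities left to study.

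## 3 Aggregate play and welfare

### 3.1 Minimum aggregate play

We begin with a counterpart of the upper bound just quoted.

**Theorem 3.1.** *For a tree with $n\ge3$ nodes and $\ell$ leaves,*
$$E_*\ge\frac{n+1+(2a-1)\ell}{2+\delta}.$$
*If no two leaves share a neighbour, then also $E_*\ge a(n+\ell+1)/2$.*

**Example 3.1.** Attach $m\ge2$ chains of three nodes to a centre. In one equilibrium the centre plays 0 and each chain plays $(1,0,1)$, for a total of $2m$. In another the centre plays 1 and each chain plays $(0,a,a)$, for a total of $1+2am$. The second total is within 1 of both bounds in Theorem 3.1. The centre works as a switch that changes the effort of every chain by the factor $1+\delta$. □

To find an equilibrium with low aggregate play, apply the following rules to the current forest for as long as possible.

1. If a node has two leaf neighbours, delete it.
2. If a node has degree two and each of its neighbours is adjacent to a leaf, delete both neighbours.

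Deleted nodes play 0, isolated nodes play 1, and the ends of isolated edges play $a$.

In a larger component with colour classes $A$ and $B$, define a profile $x^A$ as follows. Each leaf in $B$ plays $a$, and so does its neighbour. The other nodes of $A$ play 1, and the other nodes of $B$ play 0. Define $x^B$ symmetrically, and use whichever has the smaller total. Call the resulting profile on the whole tree $\hat x$.

**Theorem 3.2.** *The profile $\hat x$ is an equilibrium, and*
$$E(\hat x)\le\Big(1+\frac\delta2\Big)E_*,\qquad E(\hat x)\le E_*+\kappa n .$$

### 3.2 Maximum welfare

Put $g(t)=(b(1+t)-b(1))/c$. This function is increasing and concave, with $g(0)=0$ and $g(1)=s_b$. In any equilibrium,
$$W(x)=nb(1)+c\sum_v\big[g(\mathcal C_v(x)-1)-x_v\big]. \tag{2}$$

**Theorem 3.3.** *For every tree,*
$$nb(1)-cE(\hat x)\le W(\hat x)\le W^*\le nb(1)-cE(\hat x)+(\kappa+s_b)cn .$$

*Proof.* The efforts at the ends of an edge sum to at most $2a$. If both ends contribute, this follows by adding their equilibrium equations, and otherwise the sum is at most 1. Hence $\sum_v\mathcal C_v\le n+2\delta a(n-1)\le2n$. Jensen's inequality gives $0\le\sum_vg(\mathcal C_v-1)\le s_bn$. Now apply (2) and Theorem 3.2. ∎

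## 4 Limits of approximation for tree networks

### 4.1 Two switches

We connect two switches like the one in Example 3.1 by a tree that makes it hard to decide whether both can contribute.

A *formula* will mean a CNF formula with at most three variables per clause, in which each variable occurs at most three times. Satisfiability of such formulas is NP-complete [10].

**Theorem 4.1.** *There is an absolute constant $\delta_0<1$ such that the following holds for each fixed rational $\delta\in(\delta_0,1)$. From a formula one can construct in polynomial time a tree $T_0$ with two nodes $h,h'$, each carrying two pendant chains of three nodes, such that:*

*(a) if the formula is satisfiable, some equilibrium has $x_h=x_{h'}=1$;*

*(b) otherwise, every equilibrium has $x_h=0$ or $x_{h'}=0$.*

*Both statements remain true when further chains of two or three nodes are attached to $h$ and $h'$.*

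If both switches contribute, they force an inequality between two long arms of the tree. We tune the arms so that this inequality has exponentially little slack. That almost determines the supply needed at the end of one arm, and providing this supply amounts to solving a subset sum problem.

### 4.2 Aggregate play and welfare

**Theorem 4.2.** *Fix a rational $\delta\in(\delta_0,1)$ and $\varepsilon>0$, and assume P ≠ NP.*

*(a) No polynomial-time algorithm returns, for every tree, a number between $E_*$ and $(1+\delta/2-\varepsilon)E_*$. None returns a number between $E_*$ and $E_*+(\kappa-\varepsilon)n$.*

*(b) Fix any benefit function $b$. No polynomial-time algorithm returns, for every tree, an interval that contains $W^*$ and has length at most*
$$\Big(\max\Big\{\kappa-\frac{s_b}3,\ \frac{s_b}{12}\Big\}-\varepsilon\Big)cn .$$

Part (a) matches Theorem 3.2. For welfare, let $w(b,\delta)$ be the infimum of those $w$ for which an interval of length $wcn$ containing $W^*$ is computable in polynomial time. The maximum in (b) is at least $\kappa/5$. Under the hypotheses of Theorem 4.2, we therefore have
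$$\max\{\kappa/5,\ \kappa-s_b/3\}\le w(b,\delta)\le\kappa+s_b .$$
In particular $w(b,\delta)\to\kappa$ as $s_b\to0$.

## 5 Conclusion

For fixed rational $\delta$ near 1, no efficiently computable characteristics of a tree determine its maximum welfare to within $o(n)$, unless P = NP. For nearly flat benefit functions, the gap of at least $cn/2$ in [5] can be reduced to about $cn/6$ and no further. Comparing two explicit profiles in each reduced component attains the optimal guarantee for minimum aggregate play.

We have not computed $\delta_0$. The reduction also uses exact equilibria and unbounded degrees. The best guarantees for smaller $\delta$ and for trees of bounded degree remain open.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

Let $x$ be an equilibrium and let $X$ be the total effort of the leaves. We first prove
$$(2+\delta)E(x)\ge n+1+(1-\delta)X. \tag{3}$$

*Case 1: every node contributes.* Give a leaf $v$ the weight $x_v$, and any other node $v$ the weight $(2+\tau-\deg v)x_v$. Summing the equilibrium equations gives $n=\sum_v(1+\delta\deg v)x_v$. So $\delta$ times the total weight equals $(2+\delta)E-n-(1-\delta)X$, and we need the total weight to be at least $1/\delta$.

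By Lemma 2.1(a), $T$ is not a star, so some edge has two non-leaf ends. Root the two sides of this edge at its ends, treating each end as the parent of the other. Let $F_v$ be the weight of the subtree at $v$, and let $y$ be the effort of the parent of $v$. We show by induction that
$$F_v\ge\max\Big\{x_v,\ \ y,\ \ \frac1\delta-x_v-y,\ \ \frac12\Big(\frac1\delta-\tau y\Big)\Big\}. \tag{4}$$

For a leaf, $F_v=x_v=1-\delta y$ with $0\le y\le a$. All four inequalities are linear in $y$ and hold at $y=0$ and $y=a$.

For any other node,
$$F_v=(1+\tau)x_v+\sum_{u\text{ child of }v}(F_u-x_v),$$
and each summand is nonnegative by induction. Thus $F_v\ge\tau x_v+F_u$ for every child $u$. The second, third and fourth bounds for $u$ give, respectively,
$$F_v\ge x_v,\qquad F_v\ge\frac1\delta-x_u-x_v\ge y,\qquad F_v\ge\frac1{2\delta}.$$

It remains to treat the third term of (4), which equals $\tau x_v+\sum_ux_u$, summed over the children. With one child, use $F_u\ge x_u$. With two or more, the fourth bound for two of them gives $F_v\ge1/\delta-x_v$.

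This proves (4). Both roots have $F_v\ge1/(2\delta)$, which gives (3).

*Case 2: some node plays 0.* Suppose the contributing nodes form $r$ components. A node playing 0 has at least two contributing neighbours, because $\delta<1$. Since $T$ is a tree, at most $r-1$ nodes play 0.

Each component satisfies (3), with $X$ counting only leaves of $T$:

- For a component with at least three nodes, this follows from Case 1.
- For a single node, it follows from $2+\delta\ge3-\delta$.
- A two-node component contains at most one leaf of $T$, and $2a(2+\delta)=3+(1-\delta)a$.

Summing over the components proves (3).

Since $X\ge a\ell$, the first bound of the theorem follows. For the second, a leaf $v$ and its neighbour have total effort $1/\delta-\tau x_v$. If these pairs are disjoint, then $\delta E\ge\ell-(1-\delta)X$. Add this to (3). ∎

### A.2 Proof of Theorem 3.2

A node deleted by Rule 1 plays 0 in every equilibrium, by Lemma 2.1(a).

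For Rule 2, let $v$ be the node of degree two and let $m\le a$ be the larger effort of its neighbours. If $m>0$, then
$$1-2\delta m\le x_v\le\tau(1-m/a).$$
The left expression exceeds the right one at both $m=0$ and $m=a$, so this is impossible. Hence both neighbours play 0.

Under either rule, each deleted node has two neighbours that become isolated and so play 1. The equilibria of $T$ are therefore exactly those of the final forest, extended by zeros. Components with one or two nodes have a unique equilibrium.

Consider a larger component, with $k$ nodes and $\ell$ leaves. Its leaves have distinct neighbours, so every contributor in $x^A$ satisfies its equilibrium equation. A node playing 0 has neighbours of total effort at least $3a$, or, if it has degree two, at least $1+a$ by Rule 2. Both numbers are at least $1/\delta$. So $x^A$ and $x^B$ are equilibria.

Their totals sum to $k+(2a-1)\ell$. The first bound of Theorem 3.1 now gives the factor $1+\delta/2$.

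If $\ell\le k/3$, the same bound shows that the additive error is at most
$$\big(k+(2a-1)\ell\big)\Big(\frac12-\frac1{2+\delta}\Big)\le\frac{\delta ak}3=\kappa k.$$
If $\ell\ge k/3$, the second bound shows that it is at most $\delta a(k-\ell)/2\le\kappa k$. Sum over the components. ∎

### A.3 Tools for the reduction

From now on $\tau$ is smaller than a suitable absolute constant, and this defines $\delta_0$. Constants in $O(\cdot)$ are absolute, while those in $O_\delta(\cdot)$ may depend on $\delta$. We fix $\delta$ first and then assume, by padding, that the formula is large.

We use the following pieces. Their supplies come from Lemma 2.1.

- A *leg* at $v$ is a pendant chain of two nodes. Its inner node supplies $(1-P_v)^+$.
- A *tee* between $v$ and $w$ is a new node adjacent to $v$, to $w$ and to a new leaf. It supplies $(1-P_v-P_w)^+$ to each of $v$ and $w$.
- A *bridge* between $v$ and $w$ is a path with two new inner nodes. If both contribute, it supplies $1-P_v+\delta P_w$ to $v$, and symmetrically to $w$.
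- A *$k$-spider* at $v$ is a new neighbour of $v$, its *centre*, carrying $k$ legs. A 1-spider is a chain of three nodes.
- A *guard* at $v$ is a 2-spider at $v$ in which the inner node of one leg is joined, by a path of two edges, to a new node called the *switch*. The switch carries at least two 1-spiders and any number of legs.

Conversely, these supplies satisfy the equilibrium conditions inside a leg or tee. They do so inside a bridge when both of its supplies are positive.

Define
$$\psi_k(S)=\frac{S+k-2-\tau}{k-\mu}.$$
Then $\psi_1(S_v)\ge0$ means $S_v\ge1+\tau$, and $\psi_2(S_v)\ge0$ means $P_v\ge a$.

**Lemma A.1.** *Statements (a)–(c) hold in every equilibrium.*

*(a) If the centre $u$ of a $k$-spider at $v$ does not act as a leaf of $v$, then $P_u<1$ and $0\le P_u\le\psi_k(S_v)$.*

*(b) A contributor $v$ with at least two 2-spiders has $P_v\ge a$. A contributor $v$ with at least two 1-spiders has $S_v\ge1+\tau$, and no neighbour acts as its leaf.*

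*(c) If the switch of a guard at $v$ contributes, the centre $u$ of the guard has $P_u\le\psi_2(S_v)$. In particular $P_v\ge a$.*

*(d) The conditions inside a spider can be met with $P_u=0$ ("off") if $\psi_k(S_v)\ge0$. They can be met with $P_u=\psi_k(S_v)$ ("on") if $0\le\psi_k(S_v)<1$. If $P_v\ge a$, a guard at $v$ can be off with its switch playing 1.*

*Proof.* (a) If $P_u\ge1$, the legs supply nothing and $u$ acts as a leaf. Otherwise (1) at $u$ reads $\mu P_u+k(1-P_u)+S_v\ge2+\tau$, which is the stated bound.

(b) At most one centre acts as a leaf, so (a) applies to another. If $S_v\ge1+\tau$, then $x_v>a$, and Lemma 2.1(a) gives the last assertion.

(c) By (b), the middle node of the joining path does not act as a leaf of the switch. So the inner node of the leg contributes, which forces $P_u<1$. Each leg supplies at most $1-P_u$, and we conclude as in (a).

(d) For spiders, use the computation in (a). For a guard, let the centre and all neighbours of the switch play 0. This is valid because $\delta(1+a)\ge1$. ∎

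The next lemma provides exponential precision.

**Lemma A.2.** *Let $L\ge2$, and take rationals $\varsigma=6\tau^2+O(\tau^3)$, $m_j^0\in[-12,-7]$ and $\gamma_j\in[2\tau,3]$. For integers $k_j$, put $m_j=m_j^0+k_j\varsigma$ and consider*
$$y_{j+1}=m_jy_j-y_{j-1}-\gamma_j\qquad(1\le j\le L). \tag{5}$$
*Define $G_0=0$, $G_1=1$ and $G_{j+1}=m_jG_j-G_{j-1}$.*

*(a) If a solution has $y_0=0$, $y_1,\dots,y_L>0$ and $y_{L+1}\ge0$, then $G_{j+1}\ge G_j\gamma_j/y_j>0$ for $1\le j\le L$.*

*(b) Given a rational $y^\circ\in[\tau/2,1/30]$, one can compute in polynomial time integers $2\le k_j=O_\delta(1)$ and a solution with*
$$y_0=y_{L+1}=0,\qquad |y_1-y^\circ|\le\tau(2/3)^L,\qquad y_j=\tau+O(\tau^2)\quad(2\le j\le L).$$

*Proof.* Part (a) follows by induction from the identity
$$G_{j+1}y_j-G_jy_{j+1}=\sum_{i\le j}\gamma_iG_i.$$

For (b), start from $\hat y_0=0$ and $\hat y_1=y^\circ$. Let $k_j$ be the least integer that makes $\hat y_{j+1}\ge\tau$ if $j<L$, and $\hat y_{L+1}\ge0$ if $j=L$. Then $0<m_j=O_\delta(1)$, which gives the bounds on $k_j$. The overshoot at step $j$ is less than $\varsigma\hat y_j$. Hence $\hat y_j=\tau+O(\tau^2)$ for $2\le j\le L$, and $\hat y_{L+1}=O(\tau^3)$.

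By (a), $G_2\ge60\tau$ and $G_{j+1}\ge\frac32G_j$ for $j\ge2$. So $y_j=\hat y_j-\hat y_{L+1}G_j/G_{L+1}$ has the required properties. ∎

The last tool encodes the formula, using prime denominators as in [11].

**Lemma A.3.** *Fix a rational $r>0$ and integers $Q\ge1$ and $\varrho$. Let a formula have $J$ variables and clauses in total, with $J$ large. In polynomial time one can compute $N\ge J$ integers $D_i\equiv\varrho\pmod Q$, with $J\le D_i\le J^{O(1)}$, and a rational $0<\zeta_0\le N^{-2}/\max_iD_i$, such that:*

*(a) if the formula is satisfiable, $\sum_{i\in I}1/D_i=r+\zeta_0$ for some set $I$;*

*(b) otherwise, $|\sum_{i\in I}1/D_i-r|\ge N^2\zeta_0$ for every set $I$.*

*Proof.* For a rational $y$ with squarefree denominator, call $py\bmod p$ its *residue* at the prime $p$. Such a number is an integer exactly when all its residues vanish.

By the prime number theorem for progressions, $(J^2,2J^2]$ contains more than $J+27$ primes congruent to 1 modulo $Q$. Assign distinct ones $p_j$ to the clauses. For each variable $i$ in turn, choose an unused one $q_i$ and put
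$$A_i=q_i\prod_{\text{clauses }j\ni i}p_j .$$
Make the choice so that, for every clause $j$, the residues at $p_j$ of the numbers $1/A_i$ with $i\in j$ have distinct subset sums. Each clause forbids at most nine values of the new residue. Each such value excludes at most one candidate, because the candidates are distinct modulo $p_j$. So a choice exists.

Identify an assignment with its set of true variables. Let $f_j$ be the residue at $p_j$ of $\sum_{i\text{ true}}1/A_i$ when clause $j$ is falsified. No assignment satisfying clause $j$ gives this residue. Put
$$U_1=J+\sum_j\frac{(f_j-1)\bmod p_j}{p_j}.$$
Form a list $\mathcal A$ containing each $A_i$ once, $q_i-1$ copies of each $q_i$, $p_j-2$ copies of each $p_j$, and $2J$ copies of 1.

Consider sums of reciprocals of sublists, where the chosen $A_i$ specify an assignment. The copies of $p_j$ can produce every residue except $-1$. So the residue of $U_1$ at $p_j$ can be matched exactly when clause $j$ is satisfied. The copies of $q_i$ can always cancel the residue at $q_i$. Once all residues match, the remaining difference is an integer in $[0,2J]$.

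Thus $U_1$ is attained if the formula is satisfiable. Otherwise it is missed by at least $(2J^2)^{-J}$.

We now move the target next to $r$. Take the first $J^2$ primes congruent to 1 modulo $Q$, with product $\Lambda$ and largest member $\lambda$. Choose the least integers congruent to $\varrho$ modulo $Q$ with
$$M_2\ge\max\{J,\,2J^2/r\},\qquad M_1\ge6J\lambda M_2.$$
Let $U_2$ be the least multiple of $1/\Lambda$ for which
$$\zeta_0:=U_1/M_1+U_2/M_2-r>0 .$$
Then $\zeta_0\le2^{-J^2}$ and $U_2\ge J^2$. By partial fractions, $U_2$ is the sum of the reciprocals of a list $\mathcal B$ of polynomial length, consisting of copies of these primes and of 1.

Let the $D_i$ be the entries of $M_1\mathcal A$ and $M_2\mathcal B$. Part (a) is immediate.

For (b), omitting an entry of $M_2\mathcal B$ loses at least $6J/M_1$, while all of $M_1\mathcal A$ contributes at most $3J/M_1$. So for an unsatisfiable formula, every subset sum misses $r+\zeta_0$ by at least $(2J^2)^{-J}/M_1$. This exceeds $(N^2+1)\zeta_0$ for large $J$. ∎

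### A.4 Proof of Theorem 4.1

The tree $T_0$ is described in the table. Its integer parameters are chosen below.

| Node | Carries | Joined onward by |
|---|---|---|
| $o$ | a guard, two 6-spiders and two legs, with a second guard at the inner node of one leg | an edge to $p$ |
| $p$ | nothing | an edge to $q$ |
| $q$ | $K\ge2$ 1-spiders | an edge to $w_0$ |
| $w_0$ | one leg | tees to $v_1$ and $v'_1$ |
| $v_j$, $1\le j\le L$ | two legs and $k_j\ge2$ 2-spiders | a bridge to $w_j$ |
| $w_j$, $1\le j\le L$ | one leg | a tee to $v_{j+1}$ |
| $v_{L+1}$ | one leg and two 2-spiders | a bridge to $z_1$ |
| $z_1$ | three legs | a bridge to $z_2$ |
| $z_2$ | two legs | a bridge to $z_3$ |
| $z_3$ | nothing | tees to $u_1,\dots,u_N$ |
| $u_i$ | $n_i\ge1$ legs | nothing |

The nodes $v_j,w_j$ with $j\ge1$ form the *open arm*. The *closed arm* $v'_1,w'_1,\dots,v'_{L'}$ follows the same two rows of the table, with numbers $k'_j$. It stops at $v'_{L'}$, which has no bridge. The nodes $h,h'$ are the switches of the two guards.

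Write $\xi_j=P_{v_j}-a$ and $\xi'_j=P_{v'_j}-a$. In Steps 1–3 we consider an equilibrium in which both switches contribute.

**Step 1: the inequality between the arms.** By Lemma A.1(c), $\theta:=P_o-a\ge0$, and the guarded inner node has effort at least $a\tau$. The inner node of the other leg has at least as much. Since $2a\tau>\tau$, neither $p$ nor a spider centre acts as a leaf of $o$. Also $P_o<1$.

A spider centre of level $P$ supplies $\tau P/a$, and $S_o=\tau+\tau\theta/a$. So (1) at $o$ gives
$$\begin{aligned}S_p&\ge2+\tau-\mu P_o-2(1-P_o)-\frac\tau a\big(2\psi_6(S_o)+\psi_2(S_o)\big)\\&=1-\tfrac{13}6\tau+O(\tau^2)+(2+O(\tau))\theta .\end{aligned}$$
Thus $p$ contributes, and (1) at $p$ reads $(1+\tau)S_p+S_o+S_q=2+\tau$. Hence
$$S_q\le\bar S-(2+O(\tau))\theta,\qquad \bar S=1+\tfrac76\tau+O(\tau^2),$$
where $\bar S$ denotes the exact value of this bound at $\theta=0$.

Since $p$ does not act as a leaf of $o$, the node $q$ contributes. So $S_q\ge1+\tau$, and $\theta\le\tau/12+O(\tau^2)$.

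By Lemma 2.1(b), $P_{w_0}=1+\delta P_o-S_q-Y$, where $Y\in[0,K\psi_1(S_q)]$ is the total level of the spider centres at $q$. Therefore
$$\pi:=1+\delta a-\bar S-K\psi_1(\bar S)\le P_{w_0}\le\delta P_o-\tau<\tfrac12 .$$

Put $Z=\bar S+1-\tau-2a-(3-\mu)\pi$. This equals $-\frac12+O(\tau)$ at $K=0$ and rises by $\tau/2+O(\tau^2)$ with each unit of $K$. Fix $K$ so that $2\tau\le Z\le3\tau$. Then $\pi=\frac13+O(\tau)$.

By (1) at $w_0$, its two tees together supply $1+\tau-S_q+(1-\mu)P_{w_0}$. This is at least $\frac13-O(\tau)$ and at most $P_{w_0}<1-P_{w_0}$. The upper bound shows that $v_1$ and $v'_1$ contribute, so $\xi_1,\xi'_1\ge0$ by Lemma A.1(b). Each tee then supplies at most $\frac16+O(\tau)$, so both supplies are positive.

Define $\xi_0=\xi'_0=(3-\mu)(P_{w_0}-\pi)/\delta\ge0$. The equation at $w_0$ becomes
$$\xi_1+\xi'_1=Z-(\bar S-S_q)-\delta\xi_0\le Z. \tag{6}$$
In particular $\xi_0$, $\xi_1$ and $\xi'_1$ are $O(\tau)$.

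**Step 2: the recurrence along an arm.** Let $f_j$ be the total supply of the spiders at $v_j$. Suppose that $v_j$ and $w_j$ contribute and that their legs, tees and bridge have positive supplies. Then (1) at these two nodes reads
$$\begin{aligned}\delta P_{w_j}&=P_{w_{j-1}}+(4-\mu)(a+\xi_j)-2+\tau-f_j,\\(3-\mu)P_{w_j}&=2-2a-\tau+\delta\xi_j-\xi_{j+1}.\end{aligned} \tag{7}$$
Here $(4-\mu)a-2+\tau=\tau+O(\tau^2)$.

If $0\le\xi_j\le1/30$, the legs at $v_j$ prevent any spider centre or bridge node from acting as its leaf. Lemma A.1(a) then gives
$$0\le f_j\le\frac{k_j\tau^2\xi_j}{a^2(2-\mu)}.$$
Eliminating the levels of the nodes $w_j$ from (7) yields
$$\xi_{j+1}\le m_j\xi_j-\xi_{j-1}-\gamma_j,\qquad m_j=m^0_j+k_j\varsigma,\qquad \varsigma=\frac{(3-\mu)\tau^2}{\delta a^2(2-\mu)}, \tag{8}$$
with equality when all the spiders at $v_j$ are on.

For $j=1$ the elimination uses $(3-\mu)P_{w_0}=2-2a-\tau+(\bar S-1-Z)+\delta\xi_0$. At the end of the closed arm, (1) gives (8) with $\xi'_{L'+1}:=0$. The constants are as follows, and they meet the hypotheses of Lemma A.2.

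| Position | $m_j^0$ | $\gamma_j$ |
|---|---|---|
| $j=1$ | $-11+O(\tau)$ | $\frac{31}6\tau-Z+O(\tau^2)$ |
| end of the closed arm | $-8+O(\tau)$ | $\frac52+O(\tau)$ |
| all others | $-10+O(\tau)$ | $4\tau+O(\tau^2)$ |

The next claim shows that the positivity assumed for (7) is forced.

*Claim. Let $v_j$ have a bridge. Suppose that (7) holds at all earlier indices, that $\xi_{j-1},\xi_j\in[0,1/30]$, and that the right side of (8) is at most $1/30$. Then (7) and (8) hold at $j$, and $\xi_{j+1}\ge0$.*

To prove this, note that $|P_{w_{j-1}}-\frac13|\le\frac1{90}+O(\tau)$, so the tee entering $v_j$ has positive supply. Using the actual value of $f_j$, let $\tilde P$ and $\tilde\xi$ be the values that (7) prescribes for $P_{w_j}$ and $\xi_{j+1}$. From $\tilde\xi\le1/30$ we get $\tilde P>0.32$. From $f_j\ge0$ we get $\tilde P<0.48$.

By (1) at $v_j$, the bridge must supply $1-P_{v_j}+\delta\tilde P>0$. Its first node does not act as a leaf, so its second node also contributes. Hence $P_{w_j}=\tilde P$.

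By (1) at $w_j$, the next tee must supply $2\tilde P-P_{v_j}+O(\tau)\in(0.1,0.47)$. This is positive and less than $1-\tilde P$. So $v_{j+1}$ contributes and $\xi_{j+1}=\tilde\xi$. Lemma A.1(b) gives $\xi_{j+1}\ge0$, which proves the claim.

**Step 3: the end of the open arm.** Suppose that (7) holds at $j=L$, with $\xi_L$ close to $1/38$ and $\beta:=\xi_{L+1}\ge0$ small. Apply (1) at $v_{L+1}$, $z_1$ and $z_2$ in turn. Each time, the next bridge must supply a positive amount, and the legs prevent its first node from acting as a leaf. So the bridge formula determines the next level. With an error $O(\tau)$ in each coefficient,
$$P_{z_1}=\tfrac56+\tfrac13\xi_L+\tfrac83\beta,\qquad P_{z_2}=\tfrac23+\tfrac53\xi_L+\tfrac{37}3\beta,\qquad P_{z_3}=-\tfrac16+\tfrac{19}3\xi_L+\tfrac{140}3\beta .$$
The spiders at $v_{L+1}$ affect only the coefficients of $\beta$, by $O(\tau^2)$.

Let $\rho=\frac1{38}+O(\tau)$ be the exact value of $\xi_L$ that gives $P_{z_3}=0$ when $\beta=0$. Suppose that $\alpha:=\xi_L-\rho$ is positive and small. Then $t:=P_{z_3}>0$, and (1) at $z_3$ prescribes the total supply $R$ of its $N$ tees:
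$$\begin{aligned}t&=\big(\tfrac{19}3+O(\tau)\big)\alpha+\big(\tfrac{140}3+O(\tau)\big)\beta,\\R&=R_0+\big(\tfrac{14}3+O(\tau)\big)\alpha+\big(\tfrac{103}3+O(\tau)\big)\beta .\end{aligned} \tag{9}$$
Both $\rho$ and $R_0=\frac{11}{38}+O(\tau)$ are rationals that depend only on $\delta$.

Since $R<1-t$, every $u_i$ contributes. Put $B=2+\tau-\mu$ and $\nu_i=1/(n_i+1-\mu)$. If tee $i$ has positive supply, then (1) at $u_i$ gives $1-P_{u_i}=(B+t)\nu_i$. So, writing $I$ for the set of these tees,
$$\sum_{i\in I}\big(B\nu_i-(1-\nu_i)t\big)=R. \tag{10}$$

**Step 4: the parameters.** Write $\delta^2=Q/Q'$ with positive integers $Q,Q'$. Since $\mu=\delta^{-2}-1$, we have $\nu_i=Q/D_i$ with $D_i=(n_i+2)Q-Q'$.

Choose the $n_i$ by Lemma A.3, with $\varrho=-Q'$ and $r=R_0/(BQ)$. Put $\zeta=BQ\zeta_0$, so that $\zeta\le BN^{-2}\min_i\nu_i$. Let $L$ be the least integer with $(2/3)^L\le\zeta/N^2$.

The recurrence (5) keeps its form when the indices are reversed. Apply Lemma A.2(b) to the open arm in reverse order, with $y^\circ=\rho+2\tau(2/3)^L$. This gives the $k_j$ and a solution $\xi^*$ of (5) with
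$$\xi^*_0=\xi^*_{L+1}=0,\qquad \xi^*_j=\tau+O(\tau^2)\quad(1\le j<L),\qquad 0<\xi^*_L-\rho\le\zeta/N^2 .$$
Let $G_j$ be the sequence of Lemma A.2 for this arm in forward order. Then $G_{j+1}\ge\frac32G_j$ for $1\le j<L$. Also $0<G_{L+1}\le G_L$, because $m_L=(\xi^*_{L-1}+\gamma_L)/\xi^*_L=O(\tau)$.

Let $L'$ be the least integer with $(2/3)^{L'}\le\zeta/G_L$. Apply Lemma A.2(b) to the closed arm, with $y^\circ=Z-\xi^*_1-2\zeta/G_L$. This gives the $k'_j$ and a solution $\xi'^*$ for which
$$\eta:=Z-\xi^*_1-\xi'^*_1\in[\zeta/G_L,\ 3\zeta/G_L].$$

The rational $\zeta$ has polynomial bit length, and $\log G_L=O_\delta(L)$. So $T_0$ has polynomial size and is constructed in polynomial time.

**Step 5: proof of (b).** Suppose that both switches contribute. Put $d_j=\xi_j-\xi^*_j$. Then (8) says $d_{j+1}\le m_jd_j-d_{j-1}$. Since $d_0\ge0$, induction shows that, for as long as (8) holds,
$$m_jd_j-d_{j-1}\le G_{j+1}\frac{d_j}{G_j}\le G_{j+1}d_1 . \tag{11}$$
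The same holds on the closed arm, with primes added.

Suppose that $d'_1<0$. By (11), the right side of (8) stays below $\xi'^*_{j+1}$, so the Claim applies along the whole closed arm. At its end we obtain $0\le G'_{L'+1}d'_1<0$, a contradiction.

Hence $d'_1\ge0$, and (6) gives $d_1\le\eta$. On the open arm, (11) now bounds the right side of (8) by $\xi^*_{j+1}+3\zeta\le1/30$. So the Claim applies there too, and
$$0\le\frac{\xi_{L+1}}{G_{L+1}}\le\frac{d_L}{G_L}\le\eta .$$
Thus $0<\alpha\le4\zeta$ and $0\le\beta\le3\zeta$. Equations (9) and (10) give
$$\Big|\sum_{i\in I}B\nu_i-R_0\Big|=O(N\zeta)<N^2\zeta .$$
By Lemma A.3(b), the formula is satisfiable.

**Step 6: proof of (a).** Let the formula be satisfiable, and take $I$ with $\sum_{i\in I}B\nu_i=R_0+\zeta$. Make the following choices.

- Both guards are off, with their switches playing 1.
- The spiders at $v_{L+1}$ are off, and all other spiders outside the guards are on.
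- For $i\notin I$, the node $u_i$ plays 1, so its tee supplies nothing.

Treat $\theta=P_o-a\ge0$ as a parameter. The equations at $o$, $p$ and $q$ give $S_q=\bar S-\lambda_1\theta$ and $\xi_0=\lambda_2\theta$, with $\lambda_1=2+O(\tau)$ and $\lambda_2>0$.

Let $H_j$ solve $H_{j+1}=m_jH_j-H_{j-1}$ with $H_0=1$ and $H_{L+1}=0$. Lemma A.2(a), read in reverse, shows that this solution exists and that $0<H_j\le H_{j-1}\xi^*_j/\gamma_j$ for $1\le j\le L$. Hence $H_j=O_\delta(1)$. Define $H'_j$ likewise on the closed arm, and set
$$\xi_j=\xi^*_j+\xi_0H_j+\omega G_j,\qquad \xi'_j=\xi'^*_j+\xi_0H'_j .$$
These satisfy (8) with equality. They also satisfy the equation in (6) if
$$\omega=\eta-\lambda_1\theta-(\delta+H_1+H'_1)\xi_0 .$$

As $\theta$ increases from 0 to some $\theta_1=O(\eta)$, the value $\omega$ decreases from $\eta$ to 0. Throughout this range $\xi_0=O(\eta)$, and $\eta=O(\zeta/N^2)$. Therefore $0<\alpha\le4\zeta$ and $0\le\beta\le3\zeta$.

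Define the remaining efforts by (7) and Step 3. For every $\theta\in[0,\theta_1]$, all the $\xi_j$ and $\xi'_j$ lie in $[0,1/30]$, and $S_q>1+\tau$. The guarded inner node has effort close to $1/4$. So Lemma A.1(d) permits the chosen states.

All bridges have positive supplies, as do the tees of the arms. The tees in $I$ do too, since $t=O(\zeta)<\min_i\nu_i$. Every equilibrium condition therefore holds, except possibly (10).

At $\theta=0$ we have $\alpha\ge\eta G_L\ge\zeta$. So $R>R_0+4\zeta$, which exceeds the left side of (10).

At $\theta=\theta_1$ we have $\beta=0$ and $\alpha=O_\delta(\zeta/N^2)$. So the left side of (10) is $R_0+\zeta-O_\delta(\zeta/N)$, which exceeds $R$.

By continuity, (10) holds at an intermediate value of $\theta$. This gives the required equilibrium. ∎

### A.5 Proof of Theorem 4.2

Let $T_0$ have $n_0$ nodes, and put $M=n_0^2$.

**(a)** Attach $M$ chains of three nodes to each switch, so that $n=6M+n_0$.

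At a switch playing 0, Lemma A.1(a) forces every chain to play $(1,0,1)$. At a contributing switch, the first node $u$ of a chain has $P_u<1$. The chain then has total effort $2a+ax_u\ge2a$, with equality if the switch plays 1.

By Theorem 4.1, a satisfiable formula gives $E_*\le4aM+n_0$, and an unsatisfiable one gives $E_*\ge(2+2a)M$. The ratio of these bounds tends to $1+\delta/2$. Their difference divided by $n$ tends to $\kappa$. Either algorithm in (a) would therefore decide satisfiability.

**(b)** Call the bracket in (2) the *surplus* of $v$. Concavity gives $g(\mathcal C_v-1)\le s_b\mathcal C_v$, and $g(y)\ge s_by$ for $0\le y\le1$.

Define the *value* of an attached chain as the total surplus of its nodes, plus $s_b\delta x_u$ if its switch plays 0, where $u$ is its first node. The extra term bounds the chain's effect on the surplus of the switch. A contributing switch has $\mathcal C_v=1$ and needs no such term.

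The total surplus is thus at most the sum of the values plus $O(n_0)$. When both switches play 1, it is at least that sum minus $n_0$.

With chains of three nodes, the value at a contributing switch is at most $g(\delta+\delta a-1)-2a$, with equality if the switch plays 1. At a switch playing 0 the value is
$$g(2\delta-1)+s_b\delta-2\le2s_b-2 .$$
The difference is at least $6\kappa-2s_b$. When this is positive, the values of $W^*/(cn)$ for satisfiable and unsatisfiable formulas are separated by at least $\kappa-s_b/3-o(1)$.

Now attach $M$ legs to each switch instead, so that $n=4M+n_0$. A contributing switch has level above 1, so its legs play $(0,1)$. Their value is at most $g(2\delta-1)-1$, with equality if the switch plays 1. At a switch playing 0, the legs play $(a,a)$ and have value $s_b\delta a-2a$. The difference is at least
$$2a-1+s_b(2\delta-1-\delta a)\ge s_b/3 .$$
So the separation is at least $s_b/12-o(1)$.

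Use the construction with the larger separation. An interval as in (b) would decide satisfiability, by comparing its upper end divided by $n$ with a fixed rational threshold. ∎
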